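\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\bta}{\boldsymbol{\eta}}
\newcommand{\bps}{\boldsymbol{\epsilon}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Tight Analysis of the Price of Momentum\\ under Adaptive Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonconvex guarantees for SGD and AdaGrad with momentum deteriorate as the momentum parameter $\mu$ approaches one. We determine how much of this loss can be removed by a better analysis or by better learning rates. Consider $T$ iterations with exact gradients on an $M$-smooth function with initial gap $\Delta$, and let $H=\min\{T,1/(1-\mu)\}$. We prove that the optimal worst-case bound on the smallest squared gradient norm is $\Theta(M\Delta H^p/T)$, for all $T$ and all $\mu\in[0,1]$. For classic momentum with non-increasing coordinate-wise learning rates, the class analyzed by Li and Orabona, the exponent is $p=1$, already in dimension two. If the learning rates may increase, it is $p=2/3$. If they are also applied outside the momentum buffer, it is $p=1/2$. So, no learning rate rule makes momentum free, and the two usual forms of momentum have different optimal rates.
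\end{abstract}

\section{Introduction}

Momentum is a default component of stochastic gradient methods, but in most nonconvex analyses it only makes the bounds worse. An example is the high probability analysis of \citet{LiO20}. It covers Polyak's momentum with any coordinate-wise learning rates that are non-increasing and do not depend on the current noise. For Delayed AdaGrad, it gives a rate of order $1/T$ without noise, with a coefficient that diverges as $\mu\to1$. The authors describe this as a caveat of the type of analysis. They also observe that the learning rate can be placed inside or outside the momentum buffer, and they argue in favor of the inside.

This leaves two questions. The first is whether the loss in $\mu$ is real. A hard function for one algorithm would not settle it, because adaptive coordinate-wise learning rates can react to the momentum and might neutralize it. The second is whether the position of the learning rate changes the rate that can be achieved, or only the difficulty of the proof.

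We answer both by fixing $\mu$ and optimizing over \emph{all} the deterministic rules that compute learning rates from the observed gradients.

\paragraph{Contributions.}
The table gives the optimal worst-case value of $\min_{t\le T}\|\nabla f(\bx_t)\|^2$ with exact gradients, in units of $M\Delta$. Each entry is both a lower and an upper bound, up to absolute constants.
\begin{center}
\begin{tabular}{lllll}
\toprule
Position & Learning rates & $T\ge 1/(1-\mu)$ & $\mu=1$ & \\
\midrule
inside & non-increasing & $(1-\mu)^{-1}/T$ & $1$ & Theorems~\ref{thm:mono} and \ref{thm:hp}\\
inside & arbitrary & $(1-\mu)^{-2/3}/T$ & $T^{-1/3}$ & Theorem~\ref{thm:inside}\\
outside & arbitrary & $(1-\mu)^{-1/2}/T$ & $T^{-1/2}$ & Theorem~\ref{thm:outside}\\
\bottomrule
\end{tabular}
\end{center}
The first row shows that every algorithm in the framework of \citet{LiO20} pays a factor $1/(1-\mu)$. Theorem~\ref{thm:hp} shows that, under their noise assumption, this factor can be kept out of all the other terms of a high probability bound. The last two rows show that monotonicity and the position of the learning rate each cost a power of $1/(1-\mu)$. As far as we know, the best lower bound previously available for any of these classes was the $\Omega(M\Delta/T)$ bound for general first-order methods.

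\section{Related Work}

\textbf{Upper bounds with momentum.}
\citet{DefossezBBU22} reduced the dependency on the momentum parameter to $(1-\mu)^{-1}$ in the analysis of Adam and AdaGrad with bounded gradients. \citet{LiuGY20} showed that, in expectation, SGD with momentum matches SGD when the learning rate is small enough in terms of $1-\mu$. High probability bounds later than \citet{LiO20} include \citet{LiuNNEN23}, for SGD and AdaGrad, and \citet{HongL24}, for AdaGrad with momentum. Our Theorem~\ref{thm:hp} combines known techniques from this literature, and we include it to match our first lower bound.

\textbf{Lower bounds.}
The bounds of \citet{CarmonDHS20} and \citet{ArjevaniCDFSW23} hold for all algorithms, so they cannot detect a cost of momentum. For the heavy-ball method, \citet{GoujaudTD23} and \citet{Hernanz26} studied constant parameters on strongly convex functions, \citet{MaZ26} studied predetermined schedules on convex functions, and \citet{SahuHW26} studied objectives that drift over time. Our lower bounds concern a fixed nonconvex function and learning rates that depend on the run. We borrow two tools. One is to prescribe a trajectory and then interpolate it, as in \citet{CartisGT10} and \citet{DroriS20}. The other is the chain of gated coordinates of \citet{CarmonDHS20}.

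\textbf{Restarts, masks, and the order of operations.}
Resetting the momentum when it opposes the gradient is due to \citet{ODonoghueC15}; see \citet{MoursiPV23} for the one-dimensional and separable cases. Masking the coordinates where momentum and gradient disagree is the idea of the cautious optimizers of \citet{LiangCLL24}. Our two optimal rules build on these ideas. The order of preconditioning and momentum has been studied for Adam-type methods by \citet{ZiyinWU20} and \citet{PatitucciM26}. We are not aware of earlier appearances of the exponents $2/3$ and $1/2$ as optimal over learning rate rules.

\section{Problem Set-Up}

\paragraph{Notation.}
Vectors are bold, and products and inequalities between them are element-wise. Norms are Euclidean, $\be_k$ is the $k$-th basis vector, and $(u)_+=\max\{u,0\}$. For $\mu\in[0,1]$ and an integer $T\ge1$, we set
\[
\kappa=1-\mu,\qquad H=\min\{T,1/\kappa\},
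\]
with $H=T$ if $\mu=1$. Note that $T/H=\max\{1,\kappa T\}$. By Bernoulli's inequality,
\begin{equation}\label{eq:memory}
\mu^i\ge 1/2\quad\text{for all integers } 0\le i\le H/2.
\end{equation}

\paragraph{Assumptions.}
All algorithms start at $\bx_1=0$. We denote by $\cF_d(M,\Delta)$ the set of functions $f:\R^d\to\R$ such that
\begin{itemize}
\item[(\textbf{A})] $\nabla f$ is $M$-Lipschitz and $f(0)-\inf f\le\Delta$.
\end{itemize}
At time $t$, the algorithm receives $\bg_t=\nabla f(\bx_t)+\bps_t$. With $\E_t$ the expectation given the past, the noise model of \citet{LiO20} is
\begin{itemize}
\item[(\textbf{B})] $\E_t[\bps_t]=0$ and $\E_t[\exp(\|\bps_t\|^2/\sigma^2)]\le e$.
\end{itemize}
Except in Theorem~\ref{thm:hp}, we take $\bps_t=0$. Exact gradients satisfy (\textbf{B}), so our lower bounds hold in this model for every $\sigma$, with probability one.

\section{A General Approach to Lower Bounds with Momentum}
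\label{sec:general}

\paragraph{The two forms.}
Let $\bm_0=0$. The \emph{classic} form, which is Algorithm~1 of \citet{LiO20}, has the learning rate inside the buffer:
\begin{equation}\label{eq:inside}
\bm_t=\mu\bm_{t-1}+\bta_t\bg_t,\qquad \bx_{t+1}=\bx_t-\bm_t.
\end{equation}
The \emph{outside} form is
\begin{equation}\label{eq:outside}
\bm_t=\mu\bm_{t-1}+\bg_t,\qquad \bx_{t+1}=\bx_t-\bta_t\bm_t.
\end{equation}

\paragraph{Learning rate rules.}
A \emph{rule} is a sequence of deterministic maps $(\bg_1,\dots,\bg_t)\mapsto\bta_t\in[0,\infty)^d$. It may depend on $d,T,\mu,M,\Delta$, and $\sigma$. \citet{LiO20} impose two conditions:
\begin{itemize}
\item[(\textbf{C1})] $\bta_{t+1}\le\bta_t$, for every sequence of gradients.
\item[(\textbf{C2})] $\bta_t$ does not depend on the current noise.
\end{itemize}
None of our lower bounds needs (\textbf{C2}) or an upper bound on $\bta_t$.

\paragraph{From trajectories to functions.}
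We build the hard functions while the algorithm runs. The first lemma lets us do so at a fixed scale.

\begin{lemma}\label{lemma:scale}
Fix $d,T,\mu$, one of the two forms, and either the class of all rules or that of the rules satisfying (\textbf{C1}). Let $L,D,\varepsilon>0$. Suppose that for every rule in the class there is $F\in\cF_d(L,D)$ with $\min_{t\le T}\|\nabla F(\bx_t)\|\ge\varepsilon$. Then, for all $M,\Delta>0$ and every rule in the class, there is $f\in\cF_d(M,\Delta)$ with $\min_{t\le T}\|\nabla f(\bx_t)\|^2\ge\varepsilon^2M\Delta/(LD)$.
\end{lemma}

We call $\ba_t=-\bg_t$ the \emph{force} and $\bv_t=\bx_{t+1}-\bx_t$ the \emph{velocity}, with $\bv_0=0$. The classic form becomes $\bv_t=\mu\bv_{t-1}+\bta_t\ba_t$. The next lemma says that, as long as no coordinate moves backward, any forces that vary slowly along the path come from a smooth function.

\begin{lemma}\label{lemma:path}
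Let $0=\bx_1\le\dots\le\bx_T$ and let $\|\ba_t\|^2\le2$ for all $t$. For $s\le t$, let $\bo_{s,t}$ have coordinates $\max_{s\le i,i'\le t}|a_{i,j}-a_{i',j}|$, and assume $\|\bo_{s,t}\|\le4\|\bx_t-\bx_s\|$. Define
\[
D_t=\sum_{i<t}\left(\langle\ba_i,\bv_i\rangle-4\|\bv_i\|^2\right).
\]
Then, there is $F\in\cF_d(40,\,1+\max_{t\le T}D_t)$ with $\nabla F(\bx_t)=-\ba_t$ for all $t\le T$.
\end{lemma}

Hence, for the classic form, it is enough to keep the force large while it does little work. All the proofs are in the Appendix.

\subsection{Classic Momentum with Non-Increasing Learning Rates}
\label{sec:mono}

\begin{theorem}\label{thm:mono}
There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $T\ge1$, $\mu\in[0,1]$, and $M,\Delta>0$. For every rule satisfying (\textbf{C1}), there is $f\in\cF_d(M,\Delta)$ on which the iterates of \eqref{eq:inside} satisfy
\[
\min_{1\le t\le T}\|\nabla f(\bx_t)\|^2\ge c\,\frac{M\Delta H}{T}.
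\]
\end{theorem}

This covers both algorithms of \citet{LiO20}, with any tuning. The proof views $1/\eta_{t,j}$ as the mass of coordinate $j$. Under (\textbf{C1}), a change of mass can only increase the kinetic energy $v_{t,j}^2/(2\eta_{t,j})$. So, the work done by pushing a coordinate can be taken back by braking it, except for a fraction of order $\kappa$ per step. With two coordinates, we can switch between pushing and braking without passing through a zero gradient.

A constant learning rate attains this bound, and noise brings no further dependency on $\mu$.

\begin{theorem}\label{thm:hp}
Assume (\textbf{A}, \textbf{B}) and $\mu<1$. Set $\eta_{t,j}=\kappa\gamma$, where $\gamma=\min\{\kappa/(8M),\sqrt{\Delta/(2M\sigma^2T)}\}$. Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$, the iterates of \eqref{eq:inside} satisfy
\[
\frac1T\sum_{t=1}^T\|\nabla f(\bx_t)\|^2\le\frac{32M\Delta}{(1-\mu)T}+12\sigma\sqrt{\frac{M\Delta}{T}}+\frac{7\sigma^2\ln(2/\delta)}{T}.
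\]
\end{theorem}

With exact gradients we take $\sigma=0$ and $\gamma=\kappa/(8M)$. If $H=T$, Theorem~\ref{thm:mono} is matched by the trivial bound $\|\nabla f(\bx_1)\|^2\le2M\Delta$.

\paragraph{How much momentum is harmless.}
Fix $\delta$ and suppose $M\Delta/T\le\sigma^2\ll M\Delta T$, so that tuned SGD has the rate $\sigma\sqrt{M\Delta/T}$. By the two theorems, a rule satisfying (\textbf{C1}, \textbf{C2}) can guarantee this rate if and only if $1-\mu=\Omega(\sqrt{M\Delta/(\sigma^2T)})$.

\subsection{Classic Momentum with Arbitrary Learning Rates}
\label{sec:inside}

Without (\textbf{C1}), a rule can defeat the braking. When a gradient coordinate opposes the momentum, one large learning rate erases that coordinate of the buffer. With $\gamma=1/(2MH)$, set
\begin{equation}\label{eq:restart}
\eta_{t,j}=\begin{cases}\gamma+\mu\,|m_{t-1,j}/g_{t,j}|&\text{if } m_{t-1,j}\,g_{t,j}<0,\\ \gamma&\text{otherwise.}\end{cases}
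\end{equation}
This coordinate-wise restart turns out to be optimal.

\begin{theorem}\label{thm:inside}
Let $T\ge1$, $\mu\in[0,1]$, $M,\Delta>0$, and consider the classic form \eqref{eq:inside}.
\begin{itemize}
\item[(a)] For $d=T+1$ and every rule, there is $f\in\cF_d(M,\Delta)$ with $\min_{t\le T}\|\nabla f(\bx_t)\|^2\ge cM\Delta H^{2/3}/T$, where $c>0$ is absolute.
\item[(b)] For every $d$ and $f\in\cF_d(M,\Delta)$, the rule \eqref{eq:restart} gives $\min_{t\le T}\|\nabla f(\bx_t)\|^2\le68M\Delta H^{2/3}/T$.
\end{itemize}
\end{theorem}

\paragraph{Why $2/3$.}
Informally, the hard function never opposes the momentum, so nothing can be erased. If the iterate has speed $s$, the gradient passes to a new coordinate every $1/s$ steps, while the old coordinates coast for $H$ steps. About $sH$ coordinates then share the speed, and the useful one has velocity $\sqrt{s/H}$. Curvature can take back $s^2$ per step. The net progress $\sqrt{s/H}-s^2$ is at most of order $H^{-2/3}$.

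\subsection{Learning Rates Outside the Buffer}
\label{sec:outside}

In the form \eqref{eq:outside}, the rule cannot erase the buffer, but it can stop any coordinate. Let
\[
A(\bm,\bg)=\sum_{j:\,m_jg_j>0}g_j^2.
\]
We say that the rule \emph{moves} if it sets $\eta_{t,j}=g_{t,j}/(Mm_{t,j})$ where $m_{t,j}g_{t,j}>0$, and $\eta_{t,j}=0$ elsewhere. It \emph{waits} if it sets $\bta_t=0$.

Our \emph{move-or-wait} rule works in episodes, with $w=\lceil\sqrt H\rceil$. At the first step $t$ of an episode, it computes the buffer it would have after waiting $i$ steps, and the corresponding value of $A$:
\[
\bm^{(0)}=\bm_t,\qquad \bm^{(i+1)}=\mu\bm^{(i)}+\bg_t,\qquad A_i=A(\bm^{(i)},\bg_t).
\]
If $A_w\le wA_0$, it moves at once. Otherwise, it waits $w$ steps and then moves. The move ends the episode.

\begin{theorem}\label{thm:outside}
Let $T\ge1$, $\mu\in[0,1]$, $M,\Delta>0$, and consider the outside form \eqref{eq:outside}.
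\begin{itemize}
\item[(a)] For some $d=O(T/\sqrt H)$ and every rule, there is $f\in\cF_d(M,\Delta)$ with $\min_{t\le T}\|\nabla f(\bx_t)\|^2\ge cM\Delta\sqrt H/T$, where $c>0$ is absolute.
\item[(b)] For every $d$ and $f\in\cF_d(M,\Delta)$, move-or-wait gives $\frac1T\sum_{t\le T}\|\nabla f(\bx_t)\|^2\le88M\Delta\sqrt H/T$.
\end{itemize}
\end{theorem}

\paragraph{Why $1/2$.}
Here, the obstacle is the sign of the buffer. A slope of $H^{-1/2}$ can be shown to a coordinate for $H$ steps while giving up only $O(1)$ in function value. This loads the buffer to about $\sqrt H$. A unit gradient in the opposite direction then needs about $\sqrt H$ steps before the coordinate can follow it.

\paragraph{Comparing the two forms.}
For large $H$, move-or-wait has a better worst-case rate than \emph{every} rule for the classic form. This does not contradict the reason \citet{LiO20} give for the classic form, which concerns correlation with the noise. It shows that this choice has a cost when the gradients are exact.

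\section{Conclusion and Future Work}

We have shown that the deterioration of nonconvex guarantees with $\mu$ cannot be removed by any learning rate rule, and we have found its exact order for three classes of algorithms. In the class of \citet{LiO20}, it is a factor $1/(1-\mu)$ on the noiseless term.

Some cases remain open. We have not determined the exponent for the outside form under (\textbf{C1}), nor for scalar learning rates that may increase. The upper bounds in Theorems~\ref{thm:inside} and~\ref{thm:outside} use the exact current gradient, and we do not know whether they extend to noisy gradients. Finally, our lower bounds do not cover randomized rules.

\appendix
\section{Appendix}

\subsection{Details of Section~\ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lemma:scale}]
Let $r=\sqrt{L\Delta/(MD)}$ and $s=\Delta/(Dr)$. Given a rule $\bta$, the rule
\[
\tilde\bta_t(\bg_1,\dots,\bg_t)=\tfrac sr\,\bta_t(s\bg_1,\dots,s\bg_t)
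\]
is in the same class. Let $F$ be its hard function, and set $f(\bx)=rsF(\bx/r)$. Then $f\in\cF_d(M,\Delta)$. In either form, the iterates of $\bta$ on $f$ are $r$ times those of $\tilde\bta$ on $F$. The gradients are multiplied by $s$, and $s^2=M\Delta/(LD)$.
\end{proof}

For Lemma~\ref{lemma:path}, we use the extension theorem of \citet{Wells73}, in the explicit form of \citet{AzagraLM18}. Suppose that finitely many triples $(\bx_t,\bg_t,F_t)$ satisfy, for all $s,t$,
\begin{equation}\label{eq:wells}
\left|F_t-F_s-\tfrac12\langle\bg_s+\bg_t,\bx_t-\bx_s\rangle\right|\le\tfrac L4\|\bx_t-\bx_s\|^2-\tfrac1{4L}\|\bg_t-\bg_s\|^2.
\end{equation}
Let $q(\bx)=\min_t\{F_t+\langle\bg_t,\bx-\bx_t\rangle+\frac L2\|\bx-\bx_t\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then, $F=\operatorname{conv}(q+\frac L2\|\cdot\|^2)-\frac L2\|\cdot\|^2$ has an $L$-Lipschitz gradient, $F(\bx_t)=F_t$, and $\nabla F(\bx_t)=\bg_t$. Since $\inf q+\frac L2\|\cdot\|^2$ is a convex minorant of $q+\frac L2\|\cdot\|^2$, we also have
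\[
F\ge\inf q=\min_t\left\{F_t-\|\bg_t\|^2/(2L)\right\}.
\]

\begin{proof}[Proof of Lemma~\ref{lemma:path}]
Take $F_t=-D_t$, $\bg_t=-\ba_t$, and $L=40$. All the $\bv_i$ are nonnegative. So, for $s<t$, the left side of \eqref{eq:wells} is
\[
\left|\sum_{i=s}^{t-1}\left\langle\tfrac{\ba_s+\ba_t}2-\ba_i,\bv_i\right\rangle+4\sum_{i=s}^{t-1}\|\bv_i\|^2\right|
\le\langle\bo_{s,t},\bx_t-\bx_s\rangle+4\|\bx_t-\bx_s\|^2\le8\|\bx_t-\bx_s\|^2.
\]
The right side is at least $9.9\|\bx_t-\bx_s\|^2$. The extension has $F(0)=0$ and $F\ge-\max_tD_t-1$.
\end{proof}

\subsection{Details of Section~\ref{sec:mono}}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
We use two coordinates. Any others receive zero gradient and never move.

\emph{Step 1: the forces.}
Let $\psi:[-3,3]\to[-1,1]$ be the piecewise linear function through
\[
(-3,0),\quad(-2,1),\quad(0,1),\quad(2,-1),\quad(3,-1).
\]
It is $1$-Lipschitz. We keep a state $\theta_{t,1}=-\theta_{t,2}\in[-3,3]$, initially $0$, and answer with $a_{t,j}=\psi(\theta_{t,j})$. One of the two entries always has absolute value $1$, so $1\le\|\ba_t\|^2\le2$. Also, $a_{t,j}<0$ implies $\theta_{t,j}>0$, and $\theta_{t,j}=3$ implies $\ba_t=-\be_j$.

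After the rule has chosen $\bta_t$, let $\bar\bv_t=(\bv_t+\mu\bv_{t-1})/2$. Each coordinate has an \emph{account}, with $E_{0,j}=0$ and
\[
E_{t,j}=(\mu^2E_{t-1,j}+u_{t,j})_+,\qquad
u_{t,j}=\begin{cases}\min\{a_{t,j}\bar v_{t,j},1\}&\text{if }\eta_{t,j}\le1,\\0&\text{otherwise.}\end{cases}
\]
Next, we update a \emph{mode} $q_t\in\{0,1,2\}$, with $q_0=0$. If $q_{t-1}=j\ne0$ and $E_{t,j}\ge26$, then $q_t=j$. Otherwise, $q_t$ is any coordinate whose account is at least $40$, or $0$ if there is none. The target state is $\theta_j=3$ in mode $j\neq0$, and $0$ in mode $0$. The state at time $t+1$ is obtained by moving a distance $\|\bv_t\|$ toward the target of $q_t$, stopping if it is reached.

\emph{Step 2: no coordinate moves backward.}
Fix a coordinate and drop its index. With $\eta_0=\eta_1$, we prove by induction that, for $t\ge0$,
\[
\text{(i) } v_t\ge\kappa E_t,\qquad
\text{(ii) } v_t^2\ge2\eta_tE_t,\qquad
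\text{(iii) } \theta_{t+1}>0\ \Rightarrow\ E_t\ge8+6\theta_{t+1}.
\]
These hold at $t=0$. We will use two direct consequences of the definitions: $\kappa E_t\le1$, because $u_i\le1$ for all $i$; and $E_t=0$ whenever $\eta_t>1$, by (\textbf{C1}).

Assume (i)--(iii) at $t-1$. We first claim that
\begin{equation}\label{eq:safe}
E_{t-1}\ge8\quad\Longrightarrow\quad v_t\ge v_{t-1}/2\ \text{ and }\ E_t\ge E_{t-1}-6v_t.
\end{equation}
Indeed, in this case $\kappa\le1/8$ and $\eta_t\le\eta_{t-1}\le1$. By (ii), $v_{t-1}\ge4\sqrt{\eta_{t-1}}\ge4\eta_t$, so $v_t\ge(7/8-1/4)v_{t-1}$. Moreover, $u_t\ge-v_{t-1}$, and $(1-\mu^2)E_{t-1}\le2v_{t-1}$ by (i). Hence, $E_t\ge E_{t-1}-3v_{t-1}\ge E_{t-1}-6v_t$.

By (iii), \eqref{eq:safe} applies whenever $a_t<0$. So, $v_t\ge0$ in all cases. Now, consider the identity
\begin{equation}\label{eq:energy}
v_t^2=\mu^2v_{t-1}^2+2\eta_ta_t\bar v_t.
\end{equation}
With (ii) at $t-1$ and (\textbf{C1}), it gives $v_t^2\ge2\eta_t(\mu^2E_{t-1}+a_t\bar v_t)$. This proves (ii).

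For (i), suppose first that $a_t\ge0$. Then $\mu v_{t-1}\le v_t$ and $0\le u_t\le v_t$, so $\kappa E_t\le\mu^2v_{t-1}+\kappa v_t\le v_t$. Suppose instead that $a_t<0$ and $E_t>0$. Then $E_t=\mu^2E_{t-1}+a_t\bar v_t\le E_{t-1}$. Using $2\eta_t\le v_{t-1}^2/E_{t-1}$ in \eqref{eq:energy}, we get
\[
v_t^2\ge\frac{v_{t-1}^2}{E_{t-1}}\,E_t\ge\kappa^2E_{t-1}E_t\ge\kappa^2E_t^2.
\]

For (iii), let $\theta_{t+1}>0$. If $q_t$ is this coordinate, then $E_t\ge26=8+6\cdot3$. Otherwise, the state is moving toward a nonpositive value and has not reached it, so $\theta_{t+1}=\theta_t-\|\bv_t\|$. Then $\theta_t>0$, and (iii) at $t-1$ and \eqref{eq:safe} give $E_t\ge8+6\theta_t-6v_t\ge8+6\theta_{t+1}$.

\emph{Step 3: the accounts never exceed $55$.}
At step $t$, account $j$ grows by at most $\min\{1,v_{t,j}\}$, and only if $a_{t,j}>0$. In mode $0$, both accounts are below $40$.

Consider a maximal run $q_s=\dots=q_{s'}=j\ne0$. Among the steps $s+1,\dots,s'+1$, an account can grow only before the state reaches its target. All such steps but the last move the state by $\|\bv_i\|$, for a total of at most $6$. So, from time $s$ to time $s'+1$, each account gains at most $7$.

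If $q_{s-1}=0$, both accounts are at most $41$ at time $s$. If $q_{s-1}$ is the other coordinate, the account of that coordinate is below $26$ at time $s$. Hence, the coordinate that is not selected starts every run with at most $41$. The selected one either comes from mode $0$ or was not selected in the run just before, so it starts with at most $48$. The bound of $55$ follows.

\emph{Step 4: the work.}
For each coordinate, $a_i\bar v_i\le u_i+v_i^2$. To see this, note that $u_i\ne a_i\bar v_i$ in only two cases. If $\eta_i>1$, then $E_{i-1}=0$, so $0\le a_i\le v_i$ and $\bar v_i\le v_i$. If $a_i\bar v_i>1$, then $1<a_i\bar v_i\le v_i$.

Fix $t\le T$, and let $V=\sum_{i<t}\|\bv_i\|^2$ and $W=\sum_{i<t}\langle\ba_i,\bv_i\rangle$. Summing $u_i\le E_i-\mu^2E_{i-1}$ over time and the two coordinates gives
\[
\sum_{i<t}\langle\ba_i,\bar\bv_i\rangle\le110+220\kappa T+V.
\]
On the other hand,
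\[
\sum_{i<t}\langle\ba_i,\bar\bv_i\rangle=\frac{1+\mu}2W+\frac\mu2\sum_{i<t}\langle\ba_{i+1}-\ba_i,\bv_i\rangle-\frac\mu2\langle\ba_t,\bv_{t-1}\rangle.
\]
We have $\|\ba_{i+1}-\ba_i\|\le\sqrt2\|\bv_i\|$ and $\langle\ba_t,\bv_{t-1}\rangle\le1+\|\bv_{t-1}\|^2/2$. Therefore, $\frac{1+\mu}2W\le111+220\kappa T+2V$, and
\[
D_t=W-4V\le222+440\kappa T.
\]
Between times $s$ and $t$, the state travels at most $\sum_{i=s}^{t-1}(v_{i,1}+v_{i,2})\le\sqrt2\|\bx_t-\bx_s\|$. So, $\|\bo_{s,t}\|\le2\|\bx_t-\bx_s\|$. Lemma~\ref{lemma:path} gives a function in $\cF_d(40,663T/H)$ on which the rule reproduces this run. We conclude by Lemma~\ref{lemma:scale} with $\varepsilon=1$.
\end{proof}

For Theorem~\ref{thm:hp}, we use Lemma~1 of \citet{LiO20}. It states that, if $Z_t$ is a martingale difference sequence with $\E_t[\exp(Z_t^2/\sigma_t^2)]\le e$ for predictable $\sigma_t$, then for any fixed $\lambda>0$, with probability at least $1-\delta$, $\sum_{t\le T}Z_t\le\frac34\lambda\sum_{t\le T}\sigma_t^2+\frac1\lambda\ln\frac1\delta$.

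\begin{proof}[Proof of Theorem~\ref{thm:hp}]
We use the standard auxiliary sequence \citep[see, e.g.,][]{LiuGY20}. Let $\bw_t=\mu\bm_{t-1}/\kappa$ and $\bz_t=\bx_t-\bw_t$. Then $\bz_{t+1}=\bz_t-\gamma\bg_t$ and $\bw_{t+1}=\mu(\bw_t+\gamma\bg_t)$. Define $\Psi_t=f(\bz_t)+\frac M2\|\bw_t\|^2$ and $\bq_t=\nabla f(\bz_t)-M\mu^2\bw_t$. By smoothness,
\[
\Psi_{t+1}-\Psi_t\le-\gamma\langle\bq_t,\bg_t\rangle-\tfrac{M\kappa}2\|\bw_t\|^2+M\gamma^2\|\bg_t\|^2.
\]
Since $\|\bq_t-\nabla f(\bx_t)\|\le2M\|\bw_t\|$, we have
\[
-\langle\bq_t,\nabla f(\bx_t)\rangle\le2M^2\|\bw_t\|^2-\tfrac12\|\bq_t\|^2-\tfrac12\|\nabla f(\bx_t)\|^2.
\]
Using $\gamma\le\kappa/(8M)$ and $\|\bg_t\|^2\le2\|\nabla f(\bx_t)\|^2+2\|\bps_t\|^2$, and summing over $t$, we get
\[
\frac\gamma4\sum_{t=1}^T\|\nabla f(\bx_t)\|^2\le\Delta+\gamma\sum_{t=1}^T\left(-\langle\bq_t,\bps_t\rangle-\tfrac12\|\bq_t\|^2\right)+2M\gamma^2\sum_{t=1}^T\|\bps_t\|^2.
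\]
Apply the concentration inequality with $\sigma_t=\sigma\|\bq_t\|$ and $\lambda=2/(3\sigma^2)$. With probability at least $1-\delta/2$, the first sum on the right is at most $\frac32\sigma^2\ln\frac2\delta$. Also, $\E[\exp(\sum_t\|\bps_t\|^2/\sigma^2)]\le e^T$. So, with probability at least $1-\delta/2$, the second sum is at most $\sigma^2(T+\ln\frac2\delta)$. On both events, the average squared gradient norm is at most
\[
\frac{4\Delta}{\gamma T}+8M\gamma\sigma^2+\frac{7\sigma^2}T\ln\frac2\delta.
\]
Substituting $\gamma$ completes the proof.
\end{proof}

\subsection{Details of Section~\ref{sec:inside}}

\begin{proof}[Proof of Theorem~\ref{thm:inside}(a)]
Let $\tau_1=1$, and let $\tau_{k+1}$ be the first $t>\tau_k$ with $\|\bx_t-\bx_{\tau_k}\|\ge1$. Stage $k$ consists of the times $\tau_k\le t<\tau_{k+1}$. In stage $k$, we answer with
\[
\ba_t=(1-\theta_t)\be_k+\theta_t\be_{k+1},\qquad\theta_t=\|\bx_t-\bx_{\tau_k}\|\in[0,1).
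\]
Then $1/2\le\|\ba_t\|^2\le1$. The forces are nonnegative, so $\bv_t\ge\mu\bv_{t-1}\ge0$ for every rule.

\emph{Step 1: the oscillation.}
With $\phi_t=k+\theta_t$, which is non-decreasing in $t$, we have $a_{t,j}=(1-|\phi_t-j|)_+$. Given $s<t$, let $n$ be the number of indices $k$ with $s\le\tau_k<\tau_{k+1}\le t$. At most $n+3$ coordinates of $\bo_{s,t}$ are nonzero.

If $n\ge1$, monotonicity of the path gives $\|\bx_t-\bx_s\|^2\ge n$, while $\|\bo_{s,t}\|^2\le n+3\le4n$. If $n=0$, the interval $[s,t]$ meets at most two stages. Applying the triangle inequality in each gives $\phi_t-\phi_s\le2\|\bx_t-\bx_s\|$, so $\|\bo_{s,t}\|\le2\sqrt3\|\bx_t-\bx_s\|$. In both cases, the assumption of Lemma~\ref{lemma:path} holds.

\emph{Step 2: the work.}
Fix $t\le T$ and split $\{1,\dots,t-1\}$ into at most $3T/H$ windows of at most $\lceil H/2\rceil\le H$ consecutive steps. By \eqref{eq:memory}, $\bv_{i'}\ge\bv_i/2$ whenever $i\le i'$ are in the same window.

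Fix a window, and let $p_i=\langle\ba_i,\bv_i\rangle\le\|\bv_i\|$. Steps with $\bv_i=0$ or $\|\bv_i\|>1$ contribute at most $0$ to $D_t$. For $\omega\in\{1,\frac12,\frac14,\dots\}$, let $I$ be the set of steps of the window with $\omega/2<\|\bv_i\|\le\omega$, and suppose it is not empty.

If $i<i'$ are in $I$ and in the same stage, then $1>\|\bx_{i'}-\bx_i\|\ge(i'-i)\omega/4$. So, each stage contains at most $5/\omega$ elements of $I$. Let $l=\max I$. If $i\in I$ is in stage $k$, then $p_i^2\le4(v_{l,k}^2+v_{l,k+1}^2)$. Summing over the stages,
\[
\sum_{i\in I}p_i^2\le\frac5\omega\cdot8\|\bv_l\|^2\le40\omega.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{i\in I}\left(p_i-4\|\bv_i\|^2\right)\le\sqrt{40\omega|I|}-\omega^2|I|\le\min\left\{\sqrt{40\omega H},\ \frac{10}\omega\right\}.
\]
We use the first bound for $\omega\le H^{-1/3}$ and the second one otherwise. Both geometric sums are $O(H^{1/3})$. Adding up the windows gives $1+D_t=O(TH^{-2/3})$, and we conclude by Lemmas~\ref{lemma:path} and~\ref{lemma:scale}.
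\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inside}(b)]
Under \eqref{eq:restart}, $m_{t,j}=\gamma g_{t,j}$ if $m_{t-1,j}g_{t,j}<0$, and $m_{t,j}=\mu m_{t-1,j}+\gamma g_{t,j}$ otherwise. Hence, $m_{t,j}g_{t,j}\ge\gamma g_{t,j}^2\ge0$ and $\|\bm_t-\gamma\bg_t\|\le\mu\|\bm_{t-1}\|$. The latter implies
\[
\|\bm_t\|^2\le\mu^2\|\bm_{t-1}\|^2+2\gamma\langle\bm_t,\bg_t\rangle.
\]
Let $P=\sum_{t\le T}\langle\bm_t,\bg_t\rangle$. Unrolling gives $\sum_{t\le T}\|\bm_t\|^2\le2\gamma HP=P/M$. By smoothness, $P-\frac M2\sum_{t\le T}\|\bm_t\|^2\le\Delta$, so $P\le2\Delta$.

Let $n=\lceil H^{1/3}/2\rceil$. For $t\ge n$, define $o_{t,j}=\sum_{i=t-n+1}^{t-1}|g_{i+1,j}-g_{i,j}|$. Suppose that $o_{t,j}<|g_{t,j}|/2$. Then, the last $n$ values of $g_{i,j}$ have the same sign and absolute value at least $|g_{t,j}|/2$. No restart occurs after the first of them, so \eqref{eq:memory} gives $m_{t,j}g_{t,j}\ge\gamma ng_{t,j}^2/4$. Thus, in all cases,
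\[
g_{t,j}^2\le4o_{t,j}^2+\frac4{\gamma n}\,m_{t,j}g_{t,j}.
\]
We sum over $j$ and $t$, using Cauchy--Schwarz and $\|\bg_{i+1}-\bg_i\|\le M\|\bm_i\|$:
\[
\sum_{t=n}^T\|\bg_t\|^2\le4(n-1)^2MP+\frac{8MHP}n\le17H^{2/3}MP\le34H^{2/3}M\Delta.
\]
The sum on the left has at least $T/2$ terms.
\end{proof}

\subsection{Details of Section~\ref{sec:outside}}

\begin{proof}[Proof of Theorem~\ref{thm:outside}(a)]
We use only one property of \eqref{eq:outside}: at time $t$, coordinate $k$ changes by a nonnegative multiple of $\sum_{i\le t}\mu^{t-i}a_{i,k}$.

\emph{Step 1: a family of functions.}
Fix three nonnegative functions on $\R$ whose derivatives are bounded and Lipschitz:
\begin{itemize}
\item $\Gamma$ is non-decreasing, equal to $0$ on $(-\infty,\frac12]$, and equal to $1$ on $[1,\infty)$;
\item $\Phi$ is non-decreasing and bounded, with $\Phi'=1$ on $[-1,1]$;
\item $U(y)=0$ for $y\ge0$, and $U'(y)=-\min\{1,|y|\}$ for $y<0$.
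\end{itemize}
Let $n=\lceil\sqrt H\rceil$ and $d=3nB$, with $B$ chosen below. Split the coordinates into $B$ consecutive blocks of size $3n$. In each block and for $j=1,\dots,n$, the coordinate $k$ in position $n+2j$ is called \emph{loaded}, and its \emph{partner} $k'$ is the one in position $j$. Coordinates that are not loaded, including the partners, are \emph{plain}. No two loaded coordinates are adjacent.

The parameters are offsets $c_k\le0$ and, for each loaded $k$, a slope $\rho_k\in(0,\frac12]$ and a set $S_k\subset[\frac12,\infty)$. This set contains $\frac12$ and at most $\lceil\rho_k^{-2}\rceil$ other points. With $y_k=x_k-c_k$ and $y_{-1}=y_0=1$, define
\begin{align*}
h_k(s)&=-\int_0^s\big(\rho_k-\operatorname{dist}(u,S_k)\big)_+\,du,\\
F(\bx)&=\sum_{k=1}^d\big[U(y_k)-\Gamma(y_{k-2})\Gamma(y_{k-1})\Phi(y_k)\big]+\sum_{k\text{ loaded}}h_k(x_{k'}-x_k).
\end{align*}
The derivative $h_k'$ is $1$-Lipschitz, takes values in $[-\frac12,0]$, vanishes at $0$, and equals $-\rho_k$ on $S_k$. Also, $h_k\ge-\rho_k^2|S_k|\ge-2$.

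Each term of $F$ involves at most three coordinates, and each coordinate appears in a bounded number of terms. So, there are absolute constants $L,C$, and $G\ge1$ such that, for all parameters, $F\in\cF_d(L,Cd)$ and $|\partial_kF|\le G$. Moreover, if some $y_k<1$, then the first such $k$ satisfies
\begin{equation}\label{eq:large}
-\partial_kF(\bx)\ge-U'(y_k)+\Phi'(y_k)-\tfrac12\ge\tfrac12.
\end{equation}
We give the $j$-th loaded coordinate of each block the slope $1/r_j$, where $r_j=2+j/(6G)$.

\emph{Step 2: choosing the parameters during the run.}
Let $\tau_1=1$. At time $\tau_k$, set $c_k=x_{\tau_k,k}$, and let $\tau_{k+1}$ be the first later time with $y_k>\frac12$. Each $S_k$ starts as $\{\frac12\}$. At each of the first $\lceil\rho_k^{-2}\rceil$ times $t<\tau_k$ with $x_{t,k'}-x_{t,k}\ge\frac12$, we add this value to $S_k$ before answering. For $\tau_q\le t<\tau_{q+1}$, we answer with the gradient of $F$, computed with the current sets and with the first sum restricted to $k\le q$. We stop after time $T$, or upon reaching $\tau_{d+1}$. Any offset still undefined is set to the current value of its coordinate.

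The signs of the forces give three facts.
\begin{itemize}
\item Plain coordinates only receive nonnegative forces, so they never decrease.
\item A loaded coordinate $k$ receives the force $h_k'\le0$ before $\tau_k$. So, until then, it is non-increasing and $y_k\ge0$.
\item A plain coordinate $k$ stays at $0$ until $\tau_k$, so $c_k=0$. For a partner, this holds because $h'(0)=0$ keeps both coordinates of the pair at $0$.
\end{itemize}
In particular, all offsets are nonpositive.

We check that all the answers are gradients of the final $F$. When a point is added to $S_k$, each earlier argument of $h_k$ is either in $S_k$ or below $\frac12$, so the value of $h_k'$ there does not change. Next, consider an omitted term $k>q$. We have $U'(y_k)=0$, since $y_k\ge0$. Also, one of the indices $k-2,k-1$ is either $q$ or a plain index larger than $q$. Its $y$-value is at most $\frac12$, where $\Gamma$ and $\Gamma'$ vanish. Hence, the omitted term has zero gradient. Finally, $y_q\le\frac12$, so \eqref{eq:large} gives $\|\nabla F(\bx_t)\|\ge\frac12$ at all times before $\tau_{d+1}$.

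\emph{Step 3: each block takes $\Omega(H)$ steps.}
Consider a completed block with first index $b+1$, and let $N=\tau_{b+3n+1}-\tau_{b+1}$. We claim that $N\ge H/(324G^2)$. We may assume $N\le H/2$, so that \eqref{eq:memory} applies throughout the block.

Let $t_j=\tau_{b+n+2j}-\tau_{b+n+1}$, so $t_1\ge1$. From time $\tau_{b+n+1}$ on, all the partners of the block exceed $\frac12$. Hence, before $\tau_k$, the loaded coordinate $k=b+n+2j$ receives the force $-1/r_j$ at least $\min\{t_j,r_j^2\}$ times, all of them after $\tau_{b+1}$. Its other forces before $\tau_k$ are nonpositive. After $i$ further forces within the block, its discounted sum of forces is therefore at most
\[
iG-\frac{\min\{t_j,r_j^2\}}{2r_j}.
\]
This sum must become positive before $y_k$ can exceed $\frac12$. So, for $j<n$,
\[
t_{j+1}\ge t_j+\frac{\min\{t_j,r_j^2\}}{2Gr_j}.
\]
Since $r_1\le3$ and $r_{j+1}^2-r_j^2\le r_j/(2G)$, induction gives $t_j\ge r_j^2/9$. Thus, $N\ge t_n\ge n^2/(324G^2)$, which proves the claim.

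Now, take $B=\lceil324G^2T/H\rceil$. Then, $\tau_{d+1}$ is not reached by time $T$, and $d=O(T/\sqrt H)$. We conclude by Lemma~\ref{lemma:scale} with $\varepsilon=\frac12$ and $D=Cd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outside}(b)]
Continue the run to the end of the episode that contains $T$. This is at a time $T'\le T+w\le2T$, and sums over $s$ below run up to $T'$.

Consider an episode $e$, with gradient $\bg$ and length $\ell\in\{1,w+1\}$. Let $Q_e=A_0$ if $\ell=1$, and $Q_e=A_w$ otherwise. By smoothness, the move decreases $f$ by at least $Q_e/(2M)$. So, $Q=\sum_eQ_e\le2M\Delta$. The test in the rule ensures, for both lengths, that
\begin{equation}\label{eq:episode}
\ell A_0\le2Q_e,\qquad \ell A_w\le2wQ_e.
\end{equation}
Define $p_s^\pm=\sum_j(\pm m_{s,j}g_{s,j})_+$ and $P^\pm=\sum_sp_s^\pm$.

If $m_j^{(w)}g_j\le0$, backward induction on $i$ gives $-m_j^{(i)}g_j\ge(w-i)g_j^2$ for $0\le i\le w$. Hence, the sum of $p_s^-$ over the episode is at least $\ell w(\|\bg\|^2-A_w)/2$. Together with \eqref{eq:episode}, this gives
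\begin{equation}\label{eq:total}
\sum_s\|\bg_s\|^2\le2wQ+\frac2wP^-.
\end{equation}

It remains to bound $P^-$. From $\|\bm_s-\bg_s\|=\mu\|\bm_{s-1}\|$, we have
\[
\|\bm_s\|^2\le\mu^2\|\bm_{s-1}\|^2+2(p_s^+-p_s^-).
\]
Summing this inequality gives $P^-\le P^+$. Unrolling it gives $\sum_s\|\bm_s\|^2\le4HP^+$.

Within an episode, the set $\{j:m_j^{(i)}g_j>0\}$ grows with $i$. A coordinate that is not in it at $i=0$ satisfies $m_j^{(i)}g_j\le ig_j^2$. So, at the step $s$ that comes $i$ steps after the start of the episode,
\[
p_s^+\le\|\bm_s\|\sqrt{A_0}+iA_w.
\]
The terms $iA_w$ add up to at most $w^2Q_e$ over the episode. By Cauchy--Schwarz and \eqref{eq:episode},
\[
P^+\le\sqrt{4HP^+}\sqrt{2Q}+w^2Q\le\tfrac12P^++4HQ+w^2Q.
\]
Hence, $P^-\le P^+\le10w^2Q$, and \eqref{eq:total} gives $\sum_s\|\bg_s\|^2\le22wQ\le88\sqrt H\,M\Delta$.
\end{proof}

\end{document}
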